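# A SHORT PROOF OF THE DISCRETE MAXIMUM PRINCIPLE FOR IMPULSIVE VOLTERRA EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the first-order maximum principle of Belbas and Schmidt for Volterra integral equations with piecewise constant controls and impulses at fixed times. The data are continuously differentiable in the state and the control, the kernels are Lipschitz in the state, and there are no state constraints. The proof consists of one fixed-point lemma, Taylor's formula, and an exchange of integrals. We also show that the statement in the arXiv version of their paper needs a change of sign and an additional term; it is the corrected statement that we prove. The principle for impulsive ordinary differential equations follows as a corollary.

## 1. Introduction.

In this paper, we give a short proof of the necessary optimality condition of Belbas and Schmidt [BS1, theorem 6.1]. The system is a Volterra equation whose state jumps, and whose control switches, at finitely many prescribed times. The cost has a running part and a part that depends on the state at those times and on the control values. The data are continuously differentiable and the kernels are Lipschitz in the state. As is usual with discrete controls [BO, BT], the condition is a variational inequality for the control values.

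The statement in [BS1] needs two corrections. The inequality in its theorem 6.1 is reversed relative to its formula (6.10), which has the right sign. More seriously, its coefficients $\Delta_i$ lack a term that arises when the impulses depend on the state, and section 6 below gives an example in which the printed condition fails with either sign. We prove the corrected theorem with the same hypotheses, Hamiltonian and co-state. All our references to [BS1] concern the arXiv version.

The argument of [BS1] eliminates the values of the state at the impulse times by an induction over increasing paths. It then constructs the resolvent of the resulting discontinuous kernel, proves a duality theorem, and applies these tools to a variational equation whose validity is taken as standard. The sequel [BS2] replaces the induction by the inversion of a triangular matrix and keeps the other steps. Related work treats Volterra equations without impulses [CA], also with costs at prescribed instants [LY], and integral equations with a measure under mixed constraints [P].

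Our simplification is to leave the values at the impulse times uneliminated. We put a unit mass at each impulse time and at the final time, and integrate over the *strict* past or the *strict* future. A single lemma then gives the state, its Lipschitz dependence on the control, and the co-state. We need no resolvent, no duality theorem, and no derivative of the state with respect to the control. Sums over paths appear only at the end, to express the result in the notation of [BS1].

The individual devices are known. Stieltjes equations of Volterra type are studied in [SC], and impulsive equations are reduced to them in [AGLM]. Lemma 3.1 combines the estimate behind Gronwall's inequality for measures [EK, Appendix 5] with Weissinger's iteration argument [W]; see [KA] for a general theory. Computing the increment of the cost by means of the co-state is a classical method, used for instance by Rozonoer [R]. Our contribution is to combine them for this problem and to correct the formula. No result of these works is assumed.

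Sections 3 through 5 contain the proof, section 6 puts the result in Hamiltonian form, and section 7 treats differential equations.

## 2. Statement of the problem.

Let $0=\tau_0<\tau_1<\dots<\tau_{N+1}=T$ and $\Theta:=\{\tau_1,\dots,\tau_{N+1}\}$, and let $U\subset\mathbb R^m$ be compact. A policy $\mathbf a=(a_1,\dots,a_{N+1})\in U^{N+1}$ defines the control $u(t)=a_i$ for $\tau_{i-1}\le t<\tau_i$. Its state is a function $x:[0,T]\to\mathbb R^n$, continuous on each $(\tau_{i-1},\tau_i)$ with finite one-sided limits, such that

$$x(s)=h(s)+\int_0^s f(s,t,x(t),u(t))\,dt+\sum_{i:\,0<\tau_i<s}G(s,\tau_i,x(\tau_i^-),a_i,a_{i+1}). \tag{2.1}$$

The cost to be minimized is

$$J(\mathbf a):=\int_0^T g(t,x(t),u(t))\,dt+\varphi\big(x(\tau_1^-),\dots,x(\tau_{N+1}^-),a_1,\dots,a_{N+1}\big). \tag{2.2}$$

The data are defined for $0\le t\le s\le T$, for all states in $\mathbb R^n$, and for control values in an open set containing $U$. We assume:

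(C1) $h,f,G,g,\varphi$ are continuous.

(C2) $f$ and $G$ are Lipschitz in $x$, with one constant $C$ for all times and all control values in $U$.

(C3) The partial derivatives of $f,G,g,\varphi$ in the state and control variables exist and are jointly continuous.

Gradients and co-states are row vectors. We write $G_a$ and $G_b$ for the derivatives of $G$ in its fourth and fifth arguments.

A variation $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_{N+1})$ is *admissible* at $\mathbf a$ if $\boldsymbol\alpha=\lim_k(\mathbf a^k-\mathbf a)/\varepsilon_k$ for some policies $\mathbf a^k$ and some $\varepsilon_k\downarrow0$. This includes the variations of [BS1], for which $\mathbf a+\varepsilon\boldsymbol\alpha$ is a policy for all small $\varepsilon>0$.

## 3. Existence and stability of solutions.

We define a measure on $[0,T]$, with total mass $M$, by

$$d\mu:=dt+\sum_{i=1}^{N+1}\delta_{\tau_i},\qquad M:=T+N+1 .$$

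Let $B$ be the Banach space of bounded Borel functions $[0,T]\to\mathbb R^n$ (columns or rows), with norm $\|y\|:=\sup_t|y(t)|$.

**Lemma 3.1.** Let $\prec$ be either of the relations $<$ and $>$. Suppose that $S:B\to B$ satisfies, for some constant $\kappa$ and all $y,z,s$,

$$|(Sy)(s)-(Sz)(s)|\le\kappa\int_{t\prec s}|y(t)-z(t)|\,d\mu(t). \tag{3.1}$$

Then $S$ has exactly one fixed point $w$, and $\|w-z\|\le e^{\kappa M}\|Sz-z\|$ for every $z\in B$.

*Proof:* Permuting the coordinates of the set $\{t_1\prec\dots\prec t_k\}\subset[0,T]^k$ gives $k!$ sets of equal $\mu^{\otimes k}$-measure. They are disjoint because the inequalities are strict, so each has measure at most $M^k/k!$. Hence $k$ applications of (3.1) give

$$\|S^ky-S^kz\|\le\frac{(\kappa M)^k}{k!}\,\|y-z\|.$$

Thus $S$ is continuous and has at most one fixed point. Taking $y=Sz$ and summing over $k\ge0$, we see that $S^kz$ converges to a point $w$ with $\|w-z\|\le e^{\kappa M}\|Sz-z\|$. By continuity, $Sw=w$. ///

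For $x\in B$, let $S_{\mathbf a}x$ be the right-hand side of (2.1) with $x(\tau_i)$ in place of $x(\tau_i^-)$.

**Theorem 3.1.** Under (C1, C2), each policy $\mathbf a$ has a unique state $x$, and $x(\tau_i)=x(\tau_i^-)$ for $\tau_i\in\Theta$. If $\bar x$ is the state of another policy $\bar{\mathbf a}$, then

$$\|\bar x-x\|\le e^{CM}\,\|S_{\bar{\mathbf a}}x-S_{\mathbf a}x\|. \tag{3.2}$$

*Proof:* By (C1), the right-hand side of (2.1) and every function $S_{\mathbf a}x$ are continuous on each $(\tau_{i-1},\tau_i]$ and have right limits. So the states of $\mathbf a$ are exactly the fixed points of $S_{\mathbf a}$ in $B$, and they are left-continuous. By (C2), $S_{\mathbf a}$ satisfies (3.1) with $\kappa=C$ and the relation $<$. Lemma 3.1 gives existence and uniqueness. Applied to $S_{\bar{\mathbf a}}$ with $z=x=S_{\mathbf a}x$, it gives (3.2). ///

## 4. The adjoint Volterra equation.

From now on we assume (C1–C3) and fix a policy $\mathbf a$ with state $x$. We abbreviate

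$$g[t]:=g(t,x(t),u(t)),\quad f[s,t]:=f(s,t,x(t),u(t)),\quad G[s,i]:=G(s,\tau_i,x(\tau_i),a_i,a_{i+1}),$$

and likewise for derivatives. By convention, $f[s,t]$ and its derivatives are zero unless $t<s$, while $G[s,i]$ and its derivatives are zero unless $1\le i\le N$ and $\tau_i<s$. Derivatives of $\varphi$ are evaluated at the arguments in (2.2).

We collect the derivatives with respect to the state in two bounded Borel functions:

$$K(s,t):=\begin{cases}f_x[s,t],&t\notin\Theta,\\ G_x[s,i],&t=\tau_i,\end{cases}\qquad\quad c(t):=\begin{cases}g_x[t],&t\notin\Theta,\\ \varphi_{x_i},&t=\tau_i.\end{cases}$$

**Theorem 4.1.** There is exactly one $\psi\in B$, called the co-state, such that

$$\psi(t)=-c(t)+\int\psi(s)K(s,t)\,d\mu(s)\qquad\text{for all }t\in[0,T]. \tag{4.1}$$

*Proof:* The right-hand side defines a map $B\to B$. Since $K(s,t)=0$ unless $s>t$, this map satisfies (3.1) with $\kappa=\sup|K|$ and the relation $>$. ///

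## 5. Variation of the cost functional.

The derivative of $(S_{\mathbf a}x)(s)$ with respect to $a_i$, with $x$ held fixed, is

$$\eta_i(s):=\int_{\tau_{i-1}}^{\tau_i}f_u[s,t]\,dt+G_a[s,i]+G_b[s,i-1].$$

We set

$$\Delta_i:=\int\psi(s)\eta_i(s)\,d\mu(s)-\int_{\tau_{i-1}}^{\tau_i}g_u[t]\,dt-\varphi_{a_i}. \tag{5.1}$$

**Theorem 5.1.** Under (C1–C3), as the policy $\bar{\mathbf a}=\mathbf a+\boldsymbol\alpha$ tends to $\mathbf a$,

$$J(\bar{\mathbf a})-J(\mathbf a)=-\sum_{i=1}^{N+1}\Delta_i\alpha_i+o(|\boldsymbol\alpha|). \tag{5.2}$$

*Proof:* Let $y:=\bar x-x$. By the mean value theorem, $\|S_{\bar{\mathbf a}}x-S_{\mathbf a}x\|=O(|\boldsymbol\alpha|)$, so (3.2) gives $\|y\|=O(|\boldsymbol\alpha|)$. The derivatives in (C3) are uniformly continuous on compact sets. Taylor's formula, applied to (2.1) and (2.2), therefore gives

$$y(s)=\int K(s,t)y(t)\,d\mu(t)+\sum_i\eta_i(s)\alpha_i+o(|\boldsymbol\alpha|), \tag{5.3}$$

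uniformly in $s\in[0,T]$, and

$$J(\bar{\mathbf a})-J(\mathbf a)=\int c\,y\,d\mu+\sum_i\Big(\int_{\tau_{i-1}}^{\tau_i}g_u[t]\,dt+\varphi_{a_i}\Big)\alpha_i+o(|\boldsymbol\alpha|). \tag{5.4}$$

We multiply (5.3) by $\psi(s)$ and integrate with respect to $\mu$. By Fubini's theorem and (4.1),

$$\int\psi\,y\,d\mu=\int(\psi+c)\,y\,d\mu+\sum_i\Big(\int\psi\,\eta_i\,d\mu\Big)\alpha_i+o(|\boldsymbol\alpha|).$$

The terms $\int\psi y\,d\mu$ cancel. Substituting the resulting value of $\int cy\,d\mu$ into (5.4) gives (5.2). ///

## 6. Maximum principle.

It remains to write (4.1) and (5.1) without the measure $\mu$. For $1\le i,j\le N+1$, put

$$L_{ij}:=G_x[\tau_i,j],\qquad q_j:=-\varphi_{x_j}+\int_{\tau_j}^T\psi(s)G_x[s,j]\,ds.$$

At the points of $\Theta$, equation (4.1) reads $\psi(\tau_j)=q_j+\sum_i\psi(\tau_i)L_{ij}$. The block matrix $L$ is strictly lower triangular, so $I-L$ has the inverse $\Gamma:=I+L+\dots+L^N$. These equations are therefore equivalent to

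$$\psi(\tau_j)=\lambda_j,\qquad\text{where}\quad\lambda_j:=\sum_{k=j}^{N+1}q_k\Gamma_{kj}. \tag{6.1}$$

Note that $\lambda_j$ depends only on the values of $\psi$ outside $\Theta$. Define

$$H(t,\xi,v,\psi(\cdot)):=-g(t,\xi,v)+\int_t^T\psi(s)f(s,t,\xi,v)\,ds+\sum_{j:\,\tau_j>t}\lambda_jf(\tau_j,t,\xi,v). \tag{6.2}$$

By the rule for matrix products, $\Gamma_{kj}$ is the sum over increasing paths denoted by $\sum_{\sigma\in\mathbf P(j,k)}\Gamma(\sigma)$ in [BS1]. Thus $H$ is the Hamiltonian of [BS1, (6.11)], with its factors in the order required for matrices.

Given (6.1), equation (4.1) at the remaining points is

$$\psi(t)=H_\xi(t,x(t),u(t),\psi(\cdot)),\qquad t\notin\Theta, \tag{6.3}$$

and (5.1) is

$$\Delta_i=\int_0^T\psi(s)\eta_i(s)\,ds+\sum_{j=i}^{N+1}\lambda_j\eta_i(\tau_j)-\int_{\tau_{i-1}}^{\tau_i}g_u[t]\,dt-\varphi_{a_i}. \tag{6.4}$$

We arrive at the main result.

**Theorem 6.1.** (Maximum principle.) Assume (C1–C3), and let $\mathbf a^*$ be an optimal policy, or merely a local minimizer of $J$ on $U^{N+1}$. Then equation (6.3), formed along $\mathbf a^*$, has exactly one bounded Borel solution $\psi^*$ on $[0,T]\setminus\Theta$. The coefficients $\Delta_i^*$ computed from (6.1) and (6.4) satisfy

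$$\sum_{i=1}^{N+1}\Delta_i^*\alpha_i\le0\qquad\text{for every admissible }\boldsymbol\alpha. \tag{6.5}$$

*Proof:* Extension by (6.1) identifies the solutions of (6.3) with those of (4.1), so the first assertion is theorem 4.1. If $(\mathbf a^k-\mathbf a^*)/\varepsilon_k\to\boldsymbol\alpha$, then (5.2) gives

$$0\le\lim_k\frac{J(\mathbf a^k)-J(\mathbf a^*)}{\varepsilon_k}=-\sum_i\Delta_i^*\alpha_i .\qquad ///$$

**Remark 6.1.** Formula (6.9) of [BS1], with its subscripts read as in the lines (6.5)–(6.7) that lead to it, is our (6.4) with $\lambda_j$ replaced by $-\sum_k\varphi_{x_k}\Gamma_{kj}$. It thus omits

$$\sum_{j=i}^{N}\sum_{k=j}^{N}\Big(\int_{\tau_k}^T\psi(s)G_x[s,k]\,ds\Big)\Gamma_{kj}\,\eta_i(\tau_j).$$

The term is lost in [BS1, (5.10)], where the resolvent is applied to the original forcing term instead of the modified one of [BS1, (4.8)]. The two formulas agree whenever this term vanishes, in particular when $G$ does not depend on $x$.

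In general the term cannot be dropped. Take $n=m=N=1$, $\tau_1=1$, $T=2$, $U=[-1,1]$, and

$$h=0,\quad f=u,\quad G=x,\quad g=x,\quad\varphi=a_1^2+a_2^2-\tfrac52a_1-\tfrac12a_2 .$$

Then $x(s)=a_1s$ on $[0,1]$ and $x(s)=2a_1+a_2(s-1)$ on $(1,2]$. Hence $J=a_1^2+a_2^2$, the optimal policy is $(0,0)$, and every variation is admissible there. Since $f_x=0$, we have $\psi=-1$ outside $\Theta$. Also $\eta_1(s)=\min(s,1)$ and $\eta_2(s)=\max(s-1,0)$.

The formula of [BS1] gives $\Delta_1=-\frac32+\frac52=1$ and $\Delta_2=0$. Its doubtful subscripts play no role here, because $\varphi$ does not depend on the state. So $\sum_i\Delta_i\alpha_i=\alpha_1$ takes both signs. In (6.4), on the other hand, $\lambda_1=-1$ and $\lambda_2=0$, and we get $\Delta_1=\Delta_2=0$, as required. ///

## 7. Application to impulsive differential equations.

Suppose that $h\equiv x_0$ and that $f$ and $G$ do not depend on $s$. Then (2.1) becomes

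$$\dot x=f(t,x,u)\ \ (t\notin\Theta),\qquad x(0)=x_0,\qquad x(\tau_k^+)-x(\tau_k^-)=G(\tau_k,x(\tau_k^-),a_k,a_{k+1}) \tag{7.1}$$

for $1\le k\le N$. With continuously differentiable $\Phi$ and $g_0$, take

$$\varphi=\sum_{k=1}^N\Phi(x(\tau_k^-),a_k,a_{k+1})+g_0(x(T)). \tag{7.2}$$

We set

$$H_c:=g-pf,\qquad H_d:=\Phi-pG,\qquad p(t):=\int_{s>t}\psi(s)\,d\mu(s).$$

Let $H_c[t]$ denote evaluation at $(t,x(t),p(t),u(t))$, and let $H_d[k]$ denote evaluation at $(\tau_k,x(\tau_k^-),p(\tau_k^+),a_k,a_{k+1})$. Terms $H_d[0]$ and $H_d[N+1]$ are understood to be zero.

Since $K(s,t)$ does not depend on $s$ for $s>t$, equation (4.1) says that

$$\psi(t)=-\partial_xH_c[t]\ \ (t\notin\Theta),\qquad\psi(\tau_k)=-\partial_xH_d[k]\ \ (1\le k\le N),\qquad\psi(T)=-g_{0,x}(x(T)).$$

In particular, $\psi$ is continuous between the impulse times, and there $\dot p=-\psi$. By the definition of $p$, we also have $p(\tau_k^+)-p(\tau_k^-)=-\psi(\tau_k)$ and $p(T^-)=\psi(T)$. Finally, Fubini's theorem turns (5.1) into

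$$-\Delta_i=\int_{\tau_{i-1}}^{\tau_i}\partial_uH_c[t]\,dt+\partial_aH_d[i]+\partial_bH_d[i-1]. \tag{7.3}$$

Together with theorem 6.1, this proves:

**Theorem 7.1.** (Maximum principle for impulsive differential equations.) Assume (C1–C3) for the problem (7.1, 7.2). Along an optimal policy, the function $p$ satisfies

$$\dot p(t)=\partial_xH_c[t]\ \ (t\notin\Theta),\qquad p(\tau_k^+)-p(\tau_k^-)=\partial_xH_d[k]\ \ (1\le k\le N),\qquad p(T^-)=-g_{0,x}(x(T)),$$

and the coefficients (7.3) satisfy $\sum_i\Delta_i\alpha_i\le0$ for every admissible $\boldsymbol\alpha$. ///

This is the corrected form of [BS1, theorem 7.1]. The minus sign in the terminal condition agrees with the definition of $p$ in [BS1, (7.5)], although it is absent from the theorem as printed there.
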